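# The Optimal Convergence Time of Online Personalized Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In online personalized mean estimation, each of $N$ agents samples its own distribution and seeks help from unknown peers with the same mean. Existing guarantees first wait for these peers to be identified, and so contain an overhead that grows with $N$. We determine how far this overhead can be reduced. Let $\sigma^2$ bound the variances, let an agent's class contain a fraction $p$ of the agents and be separated from the others by a gap $\Delta$, and set $L=\ln\frac{\Delta}{p\epsilon}$. Up to constant factors, and unless working alone is faster, accuracy $\epsilon$ with confidence $1-\delta$ takes time

$$
\frac{\sigma^2}{pN\epsilon^2}\ln\frac1\delta+\frac{\sigma^2}{\Delta^2}\ln\frac1\delta+\frac{\sigma}{\Delta}L+\frac{\sigma^2}{\Delta^2}\frac{L^2}{\ln N}.
$$

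The lower bound holds for centralized algorithms and sub-Gaussian data. We match it on random 3-regular graphs, assuming only bounded variance. In a regime where the last term dominates, we show that its optimal constant is exactly 1.

## 1 Introduction

A client in a personalized federated learning system gains from the data of similar clients and is biased by the data of the others. Since similarity is not known in advance, the usual strategy is to find the similar clients and then pool their data. Online mean estimation is the simplest setting in which the cost of this strategy can be measured.

Asadi et al. (2022) introduced the problem and the algorithm ColME. Galante, Neglia, and Leonardi (2025) obtained the scalable algorithms B-ColME and C-ColME, in which agents prune the links of a sparse graph. One wrong link can contaminate a whole connected component, so their guarantees wait until all its links are correctly classified. For a component of linear size, this takes a time that grows as $\ln N$ for sub-Gaussian data. Under a fourth-moment assumption, their bound grows linearly in $N$.

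An agent, however, only needs its mean, and does not need to know who shares it. In this paper, we ask how much of the identification time is intrinsic to estimation.

We first prove a lower bound for all algorithms. It rests on populations in which the dissimilar agents mask a small displacement of an entire class. It implies that the $\ln N$ overhead is unavoidable for any speedup polynomial in $N$, such as the speedup $N^{1/2-\phi}$ of B-ColME.

We then give a decentralized algorithm, W-ColME, that meets the bound. It assigns signed weights to the agents, so that the contributions of dissimilar agents nearly cancel in expectation. The overhead then stays bounded as $N$ grows at fixed accuracy. Moreover, heavy tails and sparse communication cost only a constant factor.

## 2 Related Work

ColME and its graph-based versions have been extended to differential privacy (Yakimenka et al. 2024, 2025), Laplacian consensus, and confidence intervals based on further sample statistics (Stankovic 2026a,b). Even, Massoulié, and Scaman (2022) show that the gain from collaboration is at most linear in the number of similar agents, which corresponds to the first term of our bound. Chakraborty and Maity (2026) study the cost of unknown source biases in transfer learning, with tight results for a fixed number of sources. We know of no earlier characterization of the optimal convergence time.

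The closest statistical results concern mixtures. Tian, Kong, and Valiant (2017) and Vinayak et al. (2019) learn a population of $N$ coin biases from $t$ tosses each. They obtain Wasserstein errors of order $1/t$ and $1/\sqrt{t\ln N}$ in the respective regimes. The same two resolution scales underlie our last two terms. Nguyen et al. (2026) estimate local features of a Gaussian mixing distribution, including the location of an isolated atom, at the minimax rate $\exp(-\Theta(\ln N/\ln\ln N))$. They fix the noise level and a compact parameter set. Here the means are unbounded, the noise law is unknown and varies across agents, and the dependence on the noise level is what we seek.

Several of our tools are classical. Moment-matching priors go back to Lepski, Nemirovski, and Spokoiny (1999); see also Cai and Low (2011). Our expected weights imitate the window of Dolph (1946). We keep messages short with the summary of Misra and Gries (1982), merged as in Agarwal et al. (2013). For median-of-means and clipping, see Lugosi and Mendelson (2019).

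## 3 Model and Background

We use the scalar model of Galante et al. (2025). In each time slot, every agent $a$ in a set $\mathcal A$ of size $N$ receives an independent sample from a distribution with mean $\mu_a$. Its similarity class is $\mathcal C_a=\{b:\mu_b=\mu_a\}$, and its gap is $\Delta_a=\min_{b\notin\mathcal C_a}|\mu_b-\mu_a|$. The number of classes is unrestricted.

Throughout, the integer $m$ and the other parameters satisfy

$$
1\le m\le N/2,\qquad 0<\epsilon\le\Delta/2,\qquad \Delta\le\sigma/2,\qquad 0<\delta\le 1/10 .
$$

Agent $a$ is *eligible* if $|\mathcal C_a|\ge m$ and $\Delta_a\ge\Delta$. Table 1 collects the derived quantities.

| Symbol | Definition | Meaning |
|---|---|---|
| $p$ | $m/N$ | class fraction |
| $\rho$ | $\sigma/\Delta$ | noise-to-gap ratio |
| $L$ | $\ln(\Delta/(p\epsilon))$ | logarithmic accuracy, at least $\ln 4$ |
| $\Lambda$ | $\ln N$ | logarithmic system size |
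| $\tau_{\rm loc}$ | $\sigma^2\epsilon^{-2}\ln(1/\delta)$ | order of the time needed alone |
| $\Phi$ | $\rho^2L^2/\Lambda$ | finite-population overhead |

*Table 1: Notation.*

**Definition 1.** An algorithm *converges in time* $\tau$ if, for every instance and every eligible agent $a$, its estimates satisfy

$$
\mathbb P\big(\forall t\ge\tau,\ |\hat\mu_a^t-\mu_a|<\epsilon\big)\ge1-\delta .
$$

We write $\tau^\star$ for the least such integer over all randomized algorithms that know the parameters and see every sample as soon as it is drawn.

**Families of distributions.** Our results hold for each of the following:

- sub-Gaussian distributions with parameter $\sigma^2$;
- distributions with variance at most $\sigma^2$ and fourth central moment at most $\kappa\sigma^4$, for any $\kappa\ge3$;
- all distributions with variance at most $\sigma^2$.

**Communication.** In a decentralized algorithm, each agent exchanges one message per slot with each of its neighbors in a graph $\mathcal G$ of maximum degree $r$.

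**Assumption 1.** There is a symmetric stochastic matrix $W$, supported on the diagonal and the edges of $\mathcal G$, with $\|W-\mathbf 1\mathbf 1^\top/N\|_2\le\lambda<1$. Agents are assigned to vertices by a uniformly random bijection, independent of the samples.

## 4 The Optimal Convergence Time

Define

$$
\Psi=\frac{\tau_{\rm loc}}{m}+\rho^2\ln\frac1\delta+\rho L+\Phi .
$$

Theorems 1 and 2 together show that $\tau^\star=\Theta(\min\{\tau_{\rm loc},\Psi\})$, uniformly in all parameters.

### 4.1 A Lower Bound for All Algorithms

**Theorem 1.** [Proof in Appendix A] *There is an absolute constant $c_0>0$ such that*

$$
\tau^\star\ge c_0\min\{\tau_{\rm loc},\Psi\}.
$$

*If all distributions are known to be Gaussian with variance $\sigma^2$, the bound holds with the term $\rho L$ omitted.*

The first two terms of $\Psi$ are elementary: the class must collect enough samples, and the agent must tell which class is its own. The last two come from a masking effect. We build two populations in which the class of $a$ has mean $+\epsilon$ and $-\epsilon$, respectively, and place the other agents so that the two distributions of means share many moments.

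For binary data, the other agents' samples then reveal nothing about the sign until a time of order $\rho L$, however large $N$ is. For Gaussian data, they reveal almost nothing until a time of order $\Phi$.

### 4.2 Signed-weight Algorithm: W-ColME

The algorithm has parameters $\eta\in(0,1/8]$, $\theta\in(0,\eta^4]$, $\delta_1>0$, and integers $k,s$. Let $w=\eta\Delta/2$ and $q=\lceil12/p\rceil$.

> **Algorithm 1: W-ColME at agent $b$**
>
> 1. **Coarse estimate.** Use $O(\rho^2\eta^{-2}\ln(1/\delta_1))$ samples to compute a median-of-means estimate whose error is below $w/2$ with probability at least $1-\delta_1$. Round it to the nearest $g_b\in w\mathbb Z$.
> 2. **Frequent centers.** Let $f_b$ be the indicator vector of $g_b$ on $w\mathbb Z$. Repeat $s$ times: set $f_b\leftarrow\sum_{b'}W_{bb'}f_{b'}$, subtract the $q$-th largest entry from all entries, and take positive parts. Let the list $\mathcal L_b$ be the final support.
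> 3. **Local statistics.** From fresh samples, compute a pair $(U_b(c),V_b(c))$ for each $c\in\mathcal L_b$, as described below. The same samples serve all $c$.
> 4. **Consensus.** Repeat $s$ times: for each $c\in\mathcal L_b$, replace the pair by the $W$-average of the pairs held by $b$ and its neighbors. Missing pairs count as zero. Call the result $(\hat U_b(c),\hat V_b(c))$.
> 5. **Output.** Among the three *candidates* $g_b-w,\ g_b,\ g_b+w$, choose the $c$ that maximizes $\hat U_b(c)$. From now on, output $\hat V_b(c)/\hat U_b(c)$, or $g_b$ if the denominator is zero.

Step 3 has two modes.

**Signed mode.** Put $h=\theta/\Delta$ and $\omega=(1-\eta)\theta$. The agent splits its samples into $k$ *long* blocks of length $\lceil\theta^2\rho^2/\eta^3\rceil$ and $8k+3$ *short* blocks of length $\lceil\theta^2\rho^2/\eta^2\rceil$. The *value* of a block with average $\bar x$ is $h(\bar x-c)$.

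From the values $y_j$ of the long blocks and $y_j',y_j''$ of $2k$ short blocks, the agent computes

$$
A(y)=\begin{pmatrix}1+\omega&-y\\ y&1-\omega\end{pmatrix},\qquad M_j=(1-y_j'y_j'')A(y_j),\qquad F=\tfrac12\operatorname{tr}(M_k\cdots M_1).
$$

Let $G=1$ if at least half of $6k+2$ further short blocks have value in $[-\frac12,\frac12]$, and $G=0$ otherwise. With $\bar x_0$ the average of the last block, set

$$
U_b(c)=GF,\qquad V_b(c)=GF\,\bar x_0 .
$$

The matrix $A(y)$ combines a rotation at rate about $y$ with a stretch at rate $\omega$. If $\mu_b$ is close to $c$, the stretch prevails and $\mathbb EF$ grows exponentially in $k$. If $\mu_b$ is a gap away, the rotation prevails and $\mathbb EF$ oscillates within $[-1,1]$. The factor $G$ removes very distant agents.

**Plain mode.** This is the usual identify-then-average rule, used when there is time to classify everyone. Let $K=4\sigma^2/\epsilon$ and $t_0=\lceil150\sigma^2\ln(4/\delta)/(m\epsilon^2)\rceil$. Set $U_b(c)=\mathbf 1\{g_b=c\}$. Let $V_b(c)$ be $U_b(c)$ times the average of $t_0$ samples clipped to $[c-K,c+K]$.

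**Theorem 2.** [Proof in Appendix B] *Under Assumption 1, if all variances are at most $\sigma^2$, W-ColME converges in time $O(\Psi)$, with a constant depending only on $\lambda$. Messages contain $O(1/p)$ numbers, and each agent stores $O(r/p+\ln(N/\delta))$ numbers.*

When $\tau_{\rm loc}<\Psi$, the agents instead use a local median-of-means estimate, which takes time $O(\tau_{\rm loc})$. In the following regime, the upper and lower bounds also agree in their leading constant.

**Theorem 3.** [Proof in Appendix C] *Fix $\delta$ and $\lambda$. Let $N\to\infty$ with $m=\Theta(N)$ and*

$$
\sqrt{\ln N}\ll L\ll\ln N\ll\rho L,
$$

*where $x\ll y$ means $x/y\to0$. Then*

$$
\tau^\star=(1+o(1))\,\frac{\sigma^2}{\Delta^2}\,\frac{L^2}{\ln N},
$$

*and W-ColME attains this time under Assumption 1.*

In this regime, agents on a sparse graph with unknown heavy-tailed distributions are asymptotically as fast as a central server that knows the data are Gaussian.

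### 4.3 Choice of the Graph and Other Parameters

Degree $r=3$ suffices. With probability tending to 1, all nontrivial adjacency eigenvalues of a random 3-regular graph have modulus at most $2.85$ (Friedman 2008). Given its isomorphism type, the labeling of the graph is uniform. Assumption 1 therefore holds with $\lambda=0.95$ and $W$ equal to one third of the adjacency matrix.

In both modes we take $s=\lceil\ln(2n)/(1-\lambda)\rceil$, where $n$ is the number of agents to be reached. The plain mode uses $n=N$ and $\delta_1=\delta/(2N)$. The signed mode uses $\delta_1=\delta/12$ and

$$
k=\left\lceil\frac{L+\ln(400/\theta)}{(1-3\eta)\theta}\right\rceil,\qquad \Gamma=e^{(1+5\eta)\eta^3k},\qquad n=\left\lceil\frac{C_1\Gamma}{p^4\delta^2}\right\rceil, \tag{1}
$$

where $C_1$ is a large constant depending only on $\lambda$.

For Theorem 2, take $\eta=1/8$ and another large constant $C_2=C_2(\lambda)$. Use the plain mode if $\max\{L,\ln(1/\delta)\}\ge\Lambda/C_2$. Otherwise use the signed mode with

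$$
\theta=\eta^4\max\{1/L,\ 1/\rho,\ C_2L/\Lambda\}. \tag{2}
$$

**Remark 1 (unknown gap).** The agents need not know $\Delta$. Let $T(\Delta,\delta)$ be the time bound $C\min\{\tau_{\rm loc},\Psi\}$ above, and let $\delta^{(j)}=\delta/(2j^2)$. In epoch $j\ge1$, of length $2^j$, run the algorithm with the smallest $\Delta'\in[2\epsilon,\sigma/2]$ for which $T(\Delta',\delta^{(j)})\le2^j$, if there is one. Always report the last completed estimate.

Since $T(\Delta,\delta^{(j+1)})\le2T(\Delta,\delta^{(j)})$, once the true $\Delta$ fits in an epoch, that run and all later ones use $\Delta'\le\Delta$. The first such epoch has $j=O(\ln\tau_{\rm loc})$. A union bound gives the same guarantee with $\ln(1/\delta)$ replaced by $\ln(1/\delta)+\ln\ln(\sigma/\epsilon)$.

## 5 Comparison with Existing Algorithms

In this section, $\delta$ and $r$ are fixed and $m=\Theta(N)$. Table 2 compares the overheads, that is, the terms added to the time spent averaging within the class. The first three rows come from Table 2 of Galante et al. (2025), for a same-class component of size $\Theta(N)$.

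| | Sub-Gaussian | Bounded fourth moment |
|---|---|---|
| ColME | $\rho^2\ln(N\rho)+N$ | $\tilde O(\rho^4N)$ |
| C-ColME | – | $\tilde O(\rho^4N)$ |
| B-ColME | $\rho^2\ln(N\rho)$ | $\tilde O(\rho^4N)$ |
| W-ColME and lower bound | $\rho^2+\rho L+\rho^2L^2/\ln N$ | $\rho^2+\rho L+\rho^2L^2/\ln N$ |

*Table 2: Order of the overhead, for $L=O(\ln N)$.*

**Corollary 4.** *For fixed $\beta>0$, every algorithm that converges in time $\tau\le\tau_{\rm loc}/N^\beta$ has $\tau=\Omega(\rho^2\ln N)$. The oracle time $O(\tau_{\rm loc}/m)$ is attainable if and only if $\epsilon=O(\Delta/\sqrt{N\ln N})$.*

*Proof.* Put $x=\Delta/\epsilon$, so that $\tau_{\rm loc}=\Theta(\rho^2x^2)$ and $L=\ln x+O(1)$. For large $N$, a speedup $N^\beta$ forces $\tau\ge c_0\Psi\ge c_0\rho^2$. Hence $x^2=\Omega(N^\beta)$ and $\Phi=\Omega(\rho^2\ln N)$.

In particular, the oracle time requires $x^2/N=\Omega(\ln N)$. Conversely, under this condition every term of $\Psi$ is $O(\rho^2x^2/N)$. ∎

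At moderate accuracy, estimation is faster than identification. Take $L=\sqrt{\ln N}\le\rho$. W-ColME then reaches error $O(\Delta e^{-\sqrt{\ln N}})$ at a time $t=O(\rho^2)$. Yet with two equally likely Gaussian classes at distance $\Delta$, any rule mislabels an agent with probability at least $\frac14e^{-t/(2\rho^2)}=\Omega(1)$, even if both means are known (see (3) below).

These gains have a price. W-ColME asks agents to relay statistics for other classes, which the pruning algorithms do not, and its non-asymptotic constants are large.

## 6 Conclusions

We characterized the optimal convergence time of scalar online personalized mean estimation in terms of an agent's class size and gap. The logarithmic overhead of existing algorithms is necessary for polynomial speedups and can be reduced at lower accuracy. Their polynomial overhead under heavy tails can be removed.

Two questions remain open. In our hard instances, the other classes are far from the agent's class but may be close to one another; the Gaussian instances have $O(\ln^2N)$ classes. The optimal time may be smaller if all classes are pairwise separated or their number is bounded. We also have not determined the dependence on the dimension for vector means.

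## Appendix A – Proof of Theorem 1

Fix an algorithm that converges in time $\tau$, and an agent $a$. The proof has three parts:

- Two-point arguments give the first two terms of $\Psi$.
- We construct the masking populations (Lemma 5) and show that, while they are indistinguishable, agent $a$ is effectively alone (Lemma 6).
- We bound how long they stay indistinguishable for binary data (Lemma 7) and Gaussian data (Lemma 8).

We use only the laws $\mathcal N(\mu,\sigma^2)$ and the laws on $\{-\sigma,\sigma\}$. Both belong to all three families of Section 3.

### A.1 The First Two Terms

Let $\operatorname{ov}(P,Q)=\int\min(dP,dQ)=1-\operatorname{TV}(P,Q)$. We have

$$
\operatorname{ov}(P,Q)\ge\tfrac12e^{-\operatorname{KL}(P\|Q)},\qquad \operatorname{ov}(P\otimes P',Q\otimes Q')\ge\operatorname{ov}(P,Q)\operatorname{ov}(P',Q'). \tag{3}
$$

The first is the Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6). The second holds pointwise for densities.

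Consider two priors on instances in which $a$ is eligible, with $\mu_a\ge\epsilon$ under one and $\mu_a\le-\epsilon$ under the other. Let $P_\pm$ be the laws of all samples up to time $\tau$. The sign of $\hat\mu_a^\tau$ is a test with both error probabilities at most $\delta$, so

$$
\operatorname{ov}(P_+,P_-)\le2\delta. \tag{4}
$$

Apply this to two pairs of Gaussian instances.

1. Give $m$ agents, including $a$, the common mean $\pm\epsilon$, and the others the mean $2\Delta$. Then $\operatorname{KL}=2m\tau\epsilon^2/\sigma^2$.
2. Give $m-1$ agents other than $a$ the mean $\Delta/2$, and the remaining $N-m$ the mean $-\Delta/2$. Let $\mu_a=\pm\Delta/2$. Then $\operatorname{KL}=\tau/(2\rho^2)$.

By (3) and (4), both divergences are at least $\ln\frac1{4\delta}$. Since $\delta\le1/10$,

$$
\tau=\Omega\big(\tau_{\rm loc}/m+\rho^2\ln(1/\delta)\big). \tag{5}
$$

### A.2 Masking a Class

Put $D=\Delta+\epsilon$ and $p'=\min\{3/4,100p\}$.

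**Lemma 5.** *Let $R>D$ and an integer $J\ge1$ satisfy*

$$
\frac{2JD}{R-D}\le L-7. \tag{6}
$$

*Let $\chi$ be a symmetric probability measure on $\{|x|\ge D\}$. There is a probability measure*

$$
\nu_+=p'\delta_\epsilon+\xi+\alpha\chi,
$$

*where $\alpha\ge1/8$ and $\xi\ge0$ has $J+1$ atoms in $\{D\le|x|\le R\}$, such that $\nu_+$ and its reflection $\nu_-$ have the same moments up to order $2J$.*

*Proof.* Let $\psi(y)=(R^2+D^2-2y)/(R^2-D^2)$. Define $D=x_0<\dots<x_J=R$ by $\psi(x_j^2)=\cos(j\pi/J)$, and let

$$
l_j=\prod_{i\ne j}\frac{\epsilon^2-x_i^2}{x_j^2-x_i^2}.
$$

By Lagrange interpolation, $Q(\epsilon^2)=\sum_jl_jQ(x_j^2)$ for every polynomial $Q$ of degree at most $J$. Since $\epsilon<D$, the sign of $l_j$ is $(-1)^j$.

Take $Q=T_J\circ\psi$, where $T_J$ is the Chebyshev polynomial, so that $Q(x_j^2)=(-1)^j$. For $z\ge1$, $T_J(z)$ is increasing and at most $(z+\sqrt{z^2-1})^J$. Hence, by (6),

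$$
\sum_j|l_j|=T_J(\psi(\epsilon^2))\le T_J(\psi(0))\le\Big(\frac{R+D}{R-D}\Big)^J\le e^{L-7}.
$$

Let $\xi$ put mass $p'\epsilon|l_j|/x_j$ at the point $(-1)^{j+1}x_j$. As $p'\epsilon/D\le100e^{-L}$, its total mass is at most $100e^{-7}<1/8$. So $\alpha=1-p'-\xi(\mathbb R)\ge1/8$. For $0\le i\le J$,

$$
\int x^{2i+1}d\xi=-p'\epsilon\sum_jl_jx_j^{2i}=-p'\epsilon^{2i+1}.
$$

These odd moments of $p'\delta_\epsilon+\xi$ therefore vanish. Reflection preserves its even moments and leaves $\chi$ unchanged. ∎

Below, $\chi$ always has finite support. Draw the means of the $N-1$ agents other than $a$ independently from $\nu_\pm$, and let $Q_\pm$ be the joint law of their first $\tau$ samples.

**Lemma 6.** *If $N$ exceeds an absolute constant and $\operatorname{TV}(Q_+,Q_-)\le1/4$, then $\tau=\Omega(\tau_{\rm loc})$.*

*Proof.* Set $\mu_a=\pm\epsilon$. Every other mean equals $\mu_a$ or is at distance at least $\Delta$ from it. The number $X$ of other agents with mean $\mu_a$ is $\operatorname{Bin}(N-1,p')$. By Chebyshev's inequality,

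$$
\mathbb P(X<m)\le\frac{\mathbb EX}{(\mathbb EX-m)^2}\le\frac18 .
$$

Indeed, $\mathbb EX\ge50m$ if $p'=100p$, and the ratio is $O(1/N)$ if $p'=3/4$.

Condition both priors on $X\ge m$, which makes $a$ eligible. This moves each of $Q_\pm$ by at most $1/8$ in total variation, so their overlap remains at least $1/2$.

The samples of $a$ are independent of the others. With $x=\epsilon/\sigma\le1/4$, their divergence per sample is $2x^2$ in the Gaussian case and $x\ln\frac{1+x}{1-x}\le4x^2$ in the binary case. By (3) and (4), $2\delta\ge\frac14e^{-4\tau x^2}$. Thus $\tau\ge\frac{\sigma^2}{4\epsilon^2}\ln\frac1{8\delta}=\Omega(\tau_{\rm loc})$. ∎

### A.3 How Long the Mask Lasts

**Lemma 7 (binary data).** *If $N$ exceeds an absolute constant and $\tau\le\rho(L-7)/12$, then $\tau=\Omega(\tau_{\rm loc})$.*

*Proof.* Take $R=\sigma$, $J=\tau$, and $\chi$ uniform on $\{\pm D\}$. Since $D\le3\Delta/2$ and $R-D\ge\sigma/4$, condition (6) holds.

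For an agent with mean $\mu$, the probability of a given sequence in $\{\pm\sigma\}^\tau$ is a polynomial in $\mu$ of degree $\tau$. Hence $Q_+=Q_-$, and Lemma 6 applies. ∎

For Gaussian data, the sample averages are sufficient statistics. Choose units in which $\sigma^2/\tau=1$. Each average is then $\mathcal N(\mu,1)$, and

$$
D^2=\tau(1+\epsilon/\Delta)^2/\rho^2. \tag{7}
$$

**Lemma 8 (Gaussian data).** *Fix $\zeta>0$, and let $N$ be sufficiently large in terms of $\zeta$. If*

$$
D^2\le\Lambda\quad\text{and}\quad(1+\zeta)D\sqrt{\Lambda+D^2}\le L-7,
$$

*then $\tau=\Omega(\tau_{\rm loc})$.*

*Proof.* Set

$$
B^2=\Lambda+D^2+6\ln\Lambda,\qquad R=B^3,\qquad J=\lceil B^4/2\rceil .
$$

The left side of (6) is at most $D(B^4+2)/(B^3-B)=(1+o(1))D\sqrt{\Lambda+D^2}$, so (6) holds. Let $\chi$ be uniform on $\{\pm(D+i):i=0,\dots,\lceil2R\rceil\}$. Let $f_\pm=\nu_\pm*\varphi$, where $\varphi$ is the standard normal density.

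We use Bernstein's approximation theorem (Trefethen 2013, Theorem 8.2). Suppose a function is analytic and bounded by $M$ inside the ellipse with foci $\pm R$ and semi-axes summing to $R\varrho$. Then it is within $2M\varrho^{-d}/(\varrho-1)$ of a polynomial of degree at most $d$ on $[-R,R]$.

Apply this to $\mu\mapsto\varphi(x-\mu)$ with $\varrho=1+B^{-2}$ and $d=2J$. The minor semi-axis is at most $R(\varrho-1)=B$, so we can take $M=e^{B^2/2}$. Also $\varrho^{-2J}\le e^{-B^2+1/2}$.

The signed measure $\nu_+-\nu_-$ is supported on $[-R,R]$, has total variation norm at most 2, and annihilates polynomials of degree at most $2J$. Therefore

$$
\sup_x|f_+(x)-f_-(x)|\le7B^2e^{-B^2/2},\qquad \int_{|x|>2R}|f_+-f_-|\le4e^{-R^2/2}.
$$

Every $x\in[-2R,2R]$ is within $\max\{D,1\}$ of an atom of $\chi$, so $f_+(x)=\Omega(e^{-D^2/2}/R)$ on this interval. Since $B^2=O(\Lambda)$, the squared Hellinger distance satisfies

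$$
\begin{aligned}
H^2=\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2&\le\int_{|x|\le2R}\frac{(f_+-f_-)^2}{f_+}+4e^{-R^2/2}\\
&=O\big(B^{10}e^{-B^2+D^2/2}\big)=O\Big(\frac1{N\Lambda}\Big).
\end{aligned}
$$

The squared Hellinger distance is subadditive over products, and $\operatorname{TV}\le H$. So $\operatorname{TV}(Q_+,Q_-)\le\sqrt{NH^2}=o(1)$, and Lemma 6 applies. ∎

### A.4 Conclusion of the Proof

Let $L_0$ be a large absolute constant. We distinguish three cases.

If $L\le L_0$, then $\rho L+\Phi=O(\rho^2)$, and (5) suffices.

If $L>2\Lambda$, put $x=\Delta/\epsilon$. From $L\le\Lambda+\ln x$ we get $x>N$ and $L\le2\ln x$. Then $\rho L+\Phi=O(\rho^2x)=O(\tau_{\rm loc}/m)$, and (5) suffices again.

Otherwise $L_0<L\le2\Lambda$, so $N$ is large. If $\tau\le\Phi/36$, then (7) gives $D^2\le L^2/(16\Lambda)\le\Lambda/4$. Consequently $2D\sqrt{\Lambda+D^2}\le0.6L\le L-7$, and Lemma 8 applies with $\zeta=1$. Hence

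$$
\tau=\Omega(\min\{\tau_{\rm loc},\Phi\}).
$$

Lemma 7 likewise gives $\tau=\Omega(\min\{\tau_{\rm loc},\rho L\})$. Together with (5), this proves the theorem. Only Lemma 7 uses non-Gaussian data. ∎

## Appendix B – Proof of Theorem 2

Fix an eligible agent $a$. We analyze one agent's weight, then the communication steps, and then the two modes.

### B.1 The Signed Weights

**Lemma 9.** *Let $|c-\mu_a|\le\eta\Delta$. In the signed mode, put $U=U_b(c)$ and $Z=h\,(V_b(c)-\mu_aU_b(c))$. Then:*

1. *for every $b$, $\mathbb EU^2\le\Gamma$ and $\mathbb EZ^2\le2\Gamma$;*
2. *for $b\notin\mathcal C_a$, $|\mathbb EU|\le1$ and $|\mathbb EZ|\le2$;*
3. *for $b\in\mathcal C_a$, $\mathbb EU\ge\frac14e^{(1-3\eta)k\theta}$ and $\mathbb EZ=0$.*

*Proof.* The block values are independent with mean $u=h(\mu_b-c)$. Their variance is at most $\eta^3$ for long blocks and $\eta^2$ for short ones. We have $|u|\le\eta\theta$ if $b\in\mathcal C_a$, and $|u|\ge\omega$ otherwise.

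Write $Z=UY$ with $Y=h(\bar x_0-\mu_a)$. The variables $F,G,Y$ are independent, and

$$
\mathbb EY=h(\mu_b-\mu_a),\qquad \mathbb EY^2\le(|u|+\tfrac14)^2+\eta^2\le2\max\{1,u^2\}. \tag{8}
$$

*Moments of $F$.* The eigenvalues of $A(u)$ are $1\pm\sqrt{\omega^2-u^2}$. By independence,

$$
\mathbb EF=\tfrac12(1-u^2)^k\Big[\big(1+\sqrt{\omega^2-u^2}\big)^k+\big(1-\sqrt{\omega^2-u^2}\big)^k\Big]. \tag{9}
$$

The matrix $A(y)-A(u)$ is $y-u$ times an orthogonal matrix, and $\|A(u)\|\le(1+\omega)\sqrt{1+u^2}$. For a fixed vector $v$, it follows that

$$
\mathbb E\|A(y_j)v\|^2\le\|A(u)v\|^2+\eta^3\|v\|^2\le(1+\eta^3+3\eta^4)(1+u^2)\|v\|^2 .
$$

Also $\mathbb E(1-y_j'y_j'')^2\le1-2u^2+(u^2+\eta^2)^2$. Hence $\mathbb E\|M_jv\|^2\le\gamma\|v\|^2$, where

$$
\gamma=(1+\eta^3+3\eta^4)(1+u^2)\big[(1-u^2)^2+2\eta^2u^2+\eta^4\big].
$$

Since $F^2$ is at most half the squared Frobenius norm of $M_k\cdots M_1$, we obtain $\mathbb EF^2\le\gamma^k$.

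*Case $|u|\le1$.* The product of the last two factors of $\gamma$ is at most $1-u^2+4\eta^2u^2+2\eta^4\le1+2\eta^4$. So $\gamma^k\le\Gamma$, and claim 1 follows from (8).

If also $|u|\ge\omega$, the square roots in (9) are imaginary or zero. Then $|\mathbb EF|\le(1-u^2)^k(1+u^2)^{k/2}\le1$, which gives claim 2.

*Case $|u|>1$.* Now $\gamma\le2\cdot2u^2\cdot u^4\le(2|u|)^6$. By Chebyshev's inequality, a short block has value in $[-\frac12,\frac12]$ with probability at most $4\eta^2/u^2$. As $\eta\le1/8$,

$$
\mathbb P(G=1)\le2^{6k+2}(4\eta^2/u^2)^{3k+1}\le(2|u|)^{-6k-2}.
$$

Thus $\mathbb EU^2\le1/(4u^2)$ and $\mathbb EZ^2\le1/2$, which gives claims 1 and 2.

*Claim 3.* Here $\mathbb EY=0$. A short block has value outside $[-\frac12,\frac12]$ with probability at most $16\eta^2\le1/4$. Markov's inequality then gives $\mathbb P(G=1)\ge1/2$.

Both terms in (9) are positive, and $\sqrt{\omega^2-u^2}\ge\theta\sqrt{1-2\eta}\ge(1-2\eta)\theta$. The claim follows from

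$$
\ln(1-u^2)+\ln\big(1+(1-2\eta)\theta\big)\ge(1-2\eta)\theta-\theta^2\ge(1-3\eta)\theta .\qquad∎
$$

### B.2 The Communication Steps

The choice of $s$ gives $|(W^s)_{bb'}-1/N|\le\lambda^s\le1/(2n)$. So all entries of $W^s$ are at most $2/n$ when $n\le N$, and at least $1/(2N)$ when $n=N$.

**Lemma 10.** *Each list has fewer than $q$ elements. If $\sum_{b':\,g_{b'}=c}(W^s)_{bb'}>p/12$, then $c\in\mathcal L_b$.*

*Proof.* The first claim is immediate. For the second, consider the quantities $f_b(c)-\|f_b\|_1/q$. Averaging multiplies their vector by $W$.

Subtracting the $q$-th largest entry $x$ lowers $f_b(c)$ by at most $x$ and $\|f_b\|_1$ by at least $qx$, so it does not decrease these quantities. After $s$ rounds,

$$
f_b(c)\ge\sum_{b':\,g_{b'}=c}(W^s)_{bb'}-\frac1q>0 .\qquad∎
$$

Consider the $s$-step random walk with transition matrix $W$ started at $a$. Let $\pi_b(c)$ be the probability that it ends at $b$ and visits only agents whose lists contain $c$. Step 4 computes

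$$
\hat U_a(c)=\sum_b\pi_b(c)U_b(c),\qquad \hat V_a(c)=\sum_b\pi_b(c)V_b(c).
$$

The coefficients are independent of the samples of Step 3. When $n\le N$, they satisfy

$$
0\le\pi_b(c)\le2/n,\qquad\sum_b\pi_b(c)\le1. \tag{10}
$$

Call $b$ *accurate* if $|g_b-\mu_b|<w$. This has probability at least $1-\delta_1$. If $a$ is accurate, its three candidates are within $2w=\eta\Delta$ of $\mu_a$. Moreover, the values $g_b$ of the accurate members of $\mathcal C_a$ occupy at most two grid points, and these are candidates of $a$.

### B.3 The Two Modes

**Lemma 11.** *In the signed mode with parameters (1), if $n\le N$, the output of $a$ has error below $\epsilon$ with probability at least $1-\delta$.*

*Proof.* Since $C_1$ is large, $n\ge12$ and $m\ge pn\ge5$.

*A frequent candidate.* By Markov's inequality, with probability at least $1-3\delta_1=1-\delta/4$, agent $a$ and at least half of the other members of $\mathcal C_a$ are accurate. Then some candidate $c^*$ equals $g_b$ for all $b$ in a set $\mathcal H\subseteq\mathcal C_a\setminus\{a\}$ of size at least $(m-1)/4\ge m/5$. Condition on such an outcome of Step 1 and on the vertex of $a$. The other agents are still placed uniformly at random.

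*Its weight at $a$.* For a vertex $v$, let $S_v$ be the sum of $(W^s)_{vv'}$ over the vertices $v'$ occupied by $\mathcal H$. The occupation indicators have nonpositive pairwise covariances, so

$$
\mathbb ES_v\ge(1-2/n)\,p/5\ge p/6,\qquad \operatorname{Var}S_v\le(2/n)\,\mathbb ES_v .
$$

Call $v$ *bad* if $S_v\le p/12$. By Chebyshev's inequality, this has probability at most $48/(pn)$. By Lemma 10, every vertex that is not bad lists $c^*$.

Let $\ell$ be the probability, given the placement, that the walk from $a$ visits a bad vertex. Then $\mathbb E\ell\le48(s+1)/(pn)$. By Markov's inequality, the vertex of $a$ is not bad and $\ell\le p/24$, except with probability at most

$$
\frac{1200(s+1)}{p^2n}\le\frac\delta4 .
$$

The last inequality uses $s+1=O_\lambda(\sqrt n)$ and $\sqrt n\ge\sqrt{C_1}/(p^2\delta)$. Outside this exceptional event,

$$
\sum_{b\in\mathcal C_a}\pi_b(c^*)\ge p/12-\ell\ge p/24. \tag{11}
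$$

*The ratio.* Condition also on such a placement. Let $\hat Z(c)=h(\hat V_a(c)-\mu_a\hat U_a(c))$. By Lemma 9 and (10), every candidate $c$ satisfies

$$
|\mathbb E\hat Z(c)|\le2,\qquad \operatorname{Var}\hat Z(c)\le4\Gamma/n,\qquad \operatorname{Var}\hat U_a(c)\le2\Gamma/n .
$$

Except with probability $18\Gamma/n\le\delta/2$, all six variables are within 1 of their means. Then $|\hat Z(c)|\le3$ for every candidate. By Lemma 9, (11), and (1),

$$
\hat U_a(c^*)\ge\frac p{96}e^{(1-3\eta)k\theta}-2\ge\frac{400}{96\,h\epsilon}-2>\frac3{h\epsilon},
$$

where we used $1/(h\epsilon)\ge2$. The selected candidate $c$ has $\hat U_a(c)\ge\hat U_a(c^*)$. Its error is therefore $|\hat Z(c)|/(h\hat U_a(c))<\epsilon$. ∎

**Lemma 12.** *In the plain mode, the output of $a$ has error below $\epsilon$ with probability at least $1-\delta$.*

*Proof.* With probability at least $1-\delta/2$, all agents are accurate. Condition on such an outcome of Step 1 and on the placement.

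If $g_b$ is a candidate of $a$, then $|\mu_b-\mu_a|<3w<\Delta$, so $b\in\mathcal C_a$. Some candidate equals $g_b$ for at least $m/2$ agents. All entries of $W^s$ are at least $1/(2N)$, so this candidate is in every list by Lemma 10, and its $\hat U_a$ is at least $p/4$.

The output is therefore a fixed convex combination of independent clipped samples from $\mathcal C_a$, with coefficients at most $8/(mt_0)$. A clipped sample has variance at most $\sigma^2$, lies in an interval of length $2K$, and has bias at most $\mathbb E(x-c)^2/K\le2\sigma^2/K=\epsilon/2$.

By Bernstein's inequality, the combination deviates from its mean by $\epsilon/2$ or more with probability at most

$$
2\exp\left(-\frac{\epsilon^2/8}{\frac8{mt_0}(\sigma^2+K\epsilon/3)}\right)\le2\exp\Big(-\frac{mt_0\epsilon^2}{150\sigma^2}\Big)\le\frac\delta2 .\qquad∎
$$

### B.4 Conclusion of the Proof

Suppose first that $\max\{L,\ln(1/\delta)\}\ge\Lambda/C_2$. Then

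$$
\rho^2\Lambda\le C_2^2\Phi+C_2\rho^2\ln(1/\delta).
$$

The plain mode takes $O(\rho^2\ln(N/\delta))+2s+t_0=O(\Psi)$ slots, and Lemma 12 applies.

Otherwise, (2) gives $\theta\le\eta^4$ and $\ln(1/\theta)\le\ln L+O(1)$. Hence $k=O(L/\theta)$ with an absolute constant. In particular, $k=O(\Lambda/C_2)$ and $k=O(\rho L)$. Since $1/p\le e^L$ and $\Lambda/C_2>L>1$,

$$
\ln n\le k+4L+2\ln(1/\delta)+O_\lambda(1)=O_\lambda(\Lambda/C_2).
$$

For $C_2$ large enough, $n\le N$ and Lemma 11 applies. The steps take the following times:

- Step 1 takes $O(\rho^2\ln(1/\delta))$ slots.
- Steps 2 and 4 take $2s=O(\rho L+\ln(1/\delta))$ slots.
- Since $\theta\rho\ge\eta^4$, every block has length $O(\theta^2\rho^2)$. Step 3 therefore takes $O(k\theta^2\rho^2)=O(L\theta\rho^2)=O(\rho^2+\rho L+\Phi)$ slots.

The total is $O(\Psi)$.

Finally, Step 1 stores $O(\ln(N/\delta))$ block averages. Step 3 runs in a stream with $O(1)$ numbers per listed center. Lemma 10 then gives the bounds on memory and message size. ∎

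## Appendix C – Proof of Theorem 3

**Lower bound.** Fix $\zeta\in(0,1)$, and suppose that $\tau^\star\le(1-\zeta)^2\Phi$ along a subsequence. Since $\epsilon/\Delta=e^{-L}/p\to0$, equation (7) gives

$$
D\le(1-\zeta+o(1))\,L/\sqrt\Lambda=o(\sqrt\Lambda).
$$

For large $N$, it follows that

$$
(1+\zeta)D\sqrt{\Lambda+D^2}\le(1-\zeta^2+o(1))L\le L-7 .
$$

Lemma 8 yields $\tau^\star=\Omega(\tau_{\rm loc})=\Omega(\rho^2e^{2L})$. This contradicts $\tau^\star\le\Phi=o(\rho^2L)$. The argument uses only Gaussian data.

**Upper bound.** Fix $\eta\in(0,1/8]$, and run the signed mode with

$$
\theta=\frac{1+6\eta}{1-3\eta}\cdot\frac{\eta^3L}{\Lambda}.
$$

The hypotheses give $\theta\to0$, $\theta\rho\to\infty$, and $\ln(1/\theta)=O(\ln\Lambda)=o(L)$. By (1),

$$
k=(1+o(1))\frac{\Lambda}{(1+6\eta)\eta^3},\qquad \ln n=\Big(\frac{1+5\eta}{1+6\eta}+o(1)\Big)\Lambda .
$$

So $n\le N$ for large $N$, and Lemma 11 applies.

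Step 1 takes $O_\eta(\rho^2)=o(\Phi)$ slots, because $L^2\gg\Lambda$. Steps 2 and 4 take $O(\Lambda)=o(\Phi)$ slots, because $\rho L\gg\Lambda$. Step 3 uses $k$ long and $8k+3$ short blocks, whose total length is

$$
(1+8\eta+o(1))\frac{k\theta^2\rho^2}{\eta^3}=\left(\frac{(1+8\eta)(1+6\eta)}{(1-3\eta)^2}+o(1)\right)\Phi .
$$

Letting $\eta$ tend to zero sufficiently slowly completes the proof. ∎
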